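# The Price of Convex Surrogates in Batch Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the best reward available in a linear softmax policy class can be secured by minimizing convex surrogates. On a batch of $T$ contexts with $K$ actions, suppose $N$ convex losses of the logits are chosen from the rewards, each is minimized, and the best resulting policy is kept. For $N\ge K\min\{K,T\}$ we determine the optimal worst-case approximation ratio up to absolute constants. It is $1+\min\{K,\sqrt{KT/\log N}\}$ for fully observed rewards and $1+\min\{K,T/\log N\}$ for importance weighted bandit data. Weighted log-likelihoods attain these ratios, and the lower bound covers all convex losses with no complexity assumption. We then allow arbitrary polynomial time algorithms and find the same square root. In a single context, the best single surrogate loses a factor $\Theta(K)$, about $\sqrt K$ likelihood fits reduce this to $O(\sqrt K)$, and achieving $K^{1/2-\epsilon}$ is NP-hard.

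## 1 Introduction

Training a softmax policy on a batch of data, whether for cost-sensitive classification or contextual bandits, calls for maximizing a nonconcave expected reward. Chen, Gummadi, Harris and Schuurmans [1] showed that this objective can have exponentially many local maxima with only one context and linear action features. They proposed a convex surrogate and proved it calibrated for entropy regularized reward. These two results concern different model classes. The local maxima arise because the logits are confined to a subspace, whereas calibration compares with the optimum over unrestricted logits. This leaves open what a surrogate achieves on the restricted models that motivated it.

Later work has clarified both sides without settling this question. Aouali and Sakhi [2] extend the landscape results to a range of off-policy estimators and advocate weighted log-likelihoods, whose concavity and unrestricted optima they analyze. Policy gradient with linear features converges globally under ordering conditions on the features [3, 4], and surrogate guarantees have been developed for particular restricted classes [5, 6]. On the negative side, a single convex loss summed over examples can fail badly in linear classification [7, 8] and in planted regression [9]. Optimizing general signed sums of exponentials is NP-hard [10]. None of these results gives the approximation ratio for softmax reward, or says how it improves when many losses are tried.

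In this paper we determine that ratio. We consider *portfolios* of convex surrogates, which include any grid search over temperatures, baselines and combination weights of convex terms. Our first result is a portfolio of weighted log-likelihoods with a guarantee for every model class containing the zero logits. Our main result is that no portfolio of the same size does better by more than a constant factor, even if its losses are arbitrary convex functions that couple all contexts and actions.

We then consider algorithms that may inspect the features. A factor of essentially $\min\{K,\sqrt{KT}\}$ is achievable in polynomial time, and the exponent cannot be improved unless P = NP.

## 2 Surrogate Portfolios

Assume $T\ge1$ contexts and $K\ge2$ actions, and let $\Omega=[T]\times[K]$. The data specify a nonnegative reward table $r\in\mathbb R^\Omega$ with at most $s$ nonzero entries per context, where $1\le s\le K$. Cost-sensitive classification is the case $s=K$. For logged bandit data, importance weighting gives a table with $s=1$. **Notation:** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ for the indicator of a set $S$. Logarithms are natural.

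Logits $q\in\mathbb R^\Omega$ define a policy and its empirical reward by

$$\pi_{ia}(q)=\frac{e^{q_{ia}}}{\sum_{a'}e^{q_{ia'}}}\qquad\text{and}\qquad J(q)=\frac1T\sum_{\omega\in\Omega}r_\omega\pi_\omega(q).\tag{1}$$

A *model* is a set $V\subseteq\mathbb R^\Omega$ containing $0$, and $J^*(V)=\sup_{q\in V}J(q)$. A model is *linear* if $V=\{\Phi w\}$ is the range of a feature matrix $\Phi$, as in the construction of local maxima in [1].

A *surrogate* is any convex function $L:\mathbb R^\Omega\to\mathbb R$. It may depend arbitrarily on $r$, but it is specified before the model. One example is the loss of [1], a KL divergence plus a squared error, summed over contexts. Since minima need not be attained, we credit $L$ with the reward that sufficiently accurate minimization guarantees:

$$J_L(V)=\sup_{c>\inf_VL}\ \inf\{J(q):q\in V,\ L(q)<c\}.\tag{2}$$

If $V$ is linear and $L$ has a unique minimizer on it, this is simply the reward of that minimizer.

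A *portfolio* is a list $L_1,\dots,L_N$ of surrogates. (The term is used in [11] for the opposite arrangement, in which a few solutions serve many objectives.) Let $\rho_s(K,T,N)$ be the infimum of all $\rho$ such that every reward table admits a portfolio of size $N$ with

$$J^*(V)\le\rho\,\max_{j\le N}J_{L_j}(V)\quad\text{for every linear model }V.\tag{3}$$

Finally, define

$$R=\min\Big\{K,\ \sqrt{\frac{KT}{\log N}},\ \frac{sT}{\log N}\Big\}.\tag{4}$$

**Theorem 1** *For all $K,T,s$ and all $N\ge K\min\{K,T\}$, we have $\rho_s(K,T,N)=\Theta(1+R)$, with absolute constants. (Proofs appear in the appendix.)*

For $s=K$ the last term in (4) can be omitted without changing the order of $1+R$. For $s=1$ the middle term is the geometric mean of the other two, so it can be omitted. With a single context, polynomially many surrogates therefore lose a factor of order $\sqrt{K/\log K}$, and a constant factor requires $e^{\Omega(K)}$ of them.

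### 2.1 Weighted Likelihood Surrogates

For a distribution $p$ on $\Omega$, the weighted likelihood loss

$$L_p(q)=-\sum_\omega p_\omega\log\pi_\omega(q)\tag{5}$$

is convex. It yields a lower bound on $J$ through Jensen's inequality, which is the basis of EM methods for policy search [12, 13]. Those methods update $p$ locally, whereas we fix a list of weights in advance. Reward-proportional weights account for all the small rewards. The large rewards are split into blocks, following the partitioning idea of [14], and each block receives a coarse grid of weights.

**Theorem 2** *For every $r\ne0$ and all integers $n,k\ge1$, there is a portfolio of at most $1+n4^{k-1}$ losses of the form (5) such that every model $V$, linear or not, satisfies*

$$J^*(V)\le\Big(2n+\frac{KT}{nk}\Big)\max_jJ_{L_j}(V).$$

*The term $KT/(nk)$ can be dropped if $r$ has at most $nk$ nonzero entries. The first loss alone satisfies $J^*(V)\le K\,J_{L_1}(V)$.*

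### 2.2 Lower Bounds

One might hope that a better designed loss would improve on likelihood. In the worst case it cannot, and the failure is large in additive terms as well.

**Theorem 3** *There are absolute constants $c_0,R_0>0$ such that the following holds whenever $N\ge K$ and $R\ge R_0$. There is a table $r\in\{0,1\}^\Omega$, with at most $s$ ones per context, for which every portfolio of size $N$ admits a linear model $V$ with*

$$J^*(V)\ge c_0\qquad\text{and}\qquad\max_jJ_{L_j}(V)\le35/R.$$

The proof starts from a large linear model containing exponentially many thin cones, each with a policy of high reward. Each surrogate ranks the cones by its infimum on them. Since there are many more cones than surrogates, some cone is preceded by many others in every ranking. We pass to a submodel in which high reward occurs only in this cone. The submodel also contains a low reward subspace that meets the convex hull of each surrogate's preferred cones. By convexity, every surrogate then scores some poor policy at least as well as the good ones, to any desired accuracy.

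A small version of the construction settles short portfolios in a single context.

**Proposition 4** *Let $T=1$ and $K\ge26N$. There is a binary reward vector for which every portfolio of size $N$ admits a linear model with $J^*(V)\ge1/3$ and $\max_jJ_{L_j}(V)\le64N/K$. Moreover, $\rho_K(K,1,N)=\Theta(K/N)$ for all $K\geq 2$ and $1\le N\le\sqrt K$.*

Thus any single convex surrogate, calibrated or not, can be held to reward $64/K$ on a model where $1/3$ is available. Additional surrogates give proportional gains until $N\approx\sqrt K$, and beyond $N=K$ the gains are only logarithmic.

### 2.3 Entropy Regularization

The target in [1] is the smoothed reward $J^\tau(q)=J(q)+\tau H(q)$, where $H(q)$ is the entropy of the policy averaged over contexts. Define $\rho^\tau_s$ by replacing $J$ with $J^\tau$ in (2) and (3), and restricting rewards to $[0,1]$.

**Corollary 5** *For $\tau>0$ and $N\ge K\min\{K,T\}$,*

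$$\rho_s^\tau(K,T,N)=\Theta\Big(1+\min\Big\{R,\ \frac1{\tau\log K}\Big\}\Big).$$

The uniform policy already achieves the ratio $1+1/(\tau\log K)$. Smoothing therefore improves the order of the worst-case ratio only at temperatures where that ratio can be attained without training.

## 3 Efficient Policy Optimization

An unconditional lower bound needs the surrogates to be chosen before the model, since otherwise a squared loss could be centered near the optimum. We now remove this restriction and instead limit computation. The input is a rational reward table and a rational feature matrix $\Phi$.

### 3.1 Approximation and Hardness

**Proposition 6** *For every fixed $\epsilon>0$, a polynomial time algorithm finds $w$ with $J^*(V)\le(1+\epsilon)\min\{K,\sqrt{KT}\}\,J(\Phi w)$.*

The algorithm maximizes the probability of each context-action pair separately, and compares the results with the uniform policy. Its exponent is optimal from $T=1$ through $T\approx K$.

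**Theorem 7** *Fix $\epsilon\in(0,1/2)$, and consider instances with binary rewards and integer features of magnitude $O(\log K)$.*

*(a) For every fixed rational $\theta\in[0,1]$, it is NP-hard to approximate $J^*(V)$ within a factor $(KT)^{1/2-\epsilon}$ on instances with $T=\Theta(K^\theta)$.*

*(b) For $T=1$, it is NP-hard to distinguish $J^*(V)\ge1-\epsilon$ from $J^*(V)\le K^{-1/2+\epsilon}$.*

The reduction is from independent set [15, 16]. Edges are encoded by linear inequalities, as in work on maximum feasible subsystems [17]. The additional step is to enforce these inequalities through the softmax normalizer, with no offsets or constraints on the weights.

### 3.2 Discussion

Theorem 3 and Proposition 4 cover the convex surrogate of [1] and the weighted likelihoods of [2]. Their proofs also allow each loss its own weight decay (see the comment after Lemma 9). They do not cover nonconvex objectives, such as the composite and self-imputed losses of [1], or methods that choose each surrogate from the previous solution. Theorem 7 limits all such methods when they run in polynomial time.

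All of our results concern worst-case training reward within the given policy class. They do not address generalization, and they are consistent with the good empirical performance reported in [1, 2]. The constants in Theorem 3 are poor, and we give no bound on the magnitude of its features. For $N<K\min\{K,T\}$ our characterization is only partial.

## 4 Conclusion

We characterized the tradeoff between the number of convex surrogates and the reward they guarantee in a linear softmax class. Weighted likelihoods are optimal up to constants, and their square root ratio is also the limit of polynomial time computation, up to lower order terms in the exponent. It remains to determine the tradeoff for short portfolios over many contexts, and its dependence on the number and size of the features.

## References

[1] M. Chen, R. Gummadi, C. Harris, D. Schuurmans. Surrogate objectives for batch policy optimization in one-step decision making. NeurIPS, 2019.

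[2] I. Aouali, O. Sakhi. Off-policy learning in large action spaces: Optimization matters more than estimation. ICML, 2026. arXiv:2509.03456.

[3] J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. NeurIPS, 2023.

[4] M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation. arXiv:2505.03155, 2025.

[5] P. Awasthi, A. Mao, M. Mohri, Y. Zhong. H-consistency bounds for surrogate loss minimizers. ICML, 2022.

[6] T. Kitagawa, S. Sakaguchi, A. Tetenov. Constrained classification and policy learning. arXiv:2106.12886, 2021.

[7] P. Long, R. Servedio. Random classification noise defeats all convex potential boosters. Machine Learning, 2010.

[8] S. Ben-David, D. Loker, N. Srebro, K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. ICML, 2012.

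[9] S. Compton, T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

[10] V. Chandrasekaran, P. Shah. Relative entropy relaxations for signomial optimization. SIAM Journal on Optimization, 2016.

[11] S. Gupta, J. Moondra, M. Singh. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230, 2023.

[12] P. Dayan, G. Hinton. Using expectation-maximization for reinforcement learning. Neural Computation, 1997.

[13] N. Le Roux. Efficient iterative policy optimization. arXiv:1612.08967, 2016.

[14] M. Halldórsson. Approximations of weighted independent set and hereditary subset problems. Journal of Graph Algorithms and Applications, 2000.

[15] J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. Acta Mathematica, 1999.

[16] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. Theory of Computing, 2007.

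[17] E. Amaldi, V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. Theoretical Computer Science, 1995.

[18] P. Bürgisser, Y. Li, H. Nieuwboer, M. Walter. Interior-point methods for unconstrained geometric programming and scaling problems. arXiv:2008.12110, 2020.

[19] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel Journal of Mathematics, 1985.

[20] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

# Appendix

## A Definitions

### A.1 Gated contexts

Let $M=1+\lceil\log K\rceil$. A *gated context* has five kinds of actions:

- $g\ge1$ *targets*, with logits $y_1,\dots,y_g$;
- one *cap* for each target $a$, with logit $My_a$;
- $b\ge1$ *anchors*, with logit $0$;
- any number of *guards*, whose logits are specified in each construction;
- at least $K/2$ *fillers*, with common logit $-\lambda$.

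Targets have reward $1$ and all other actions have reward $0$. The context is *open* if $\lambda>1$ and every guard logit is at most $\log K$. A target $a$ is *active* if its context is open and $y_a\ge-\log K$.

**Lemma 8** *If all $T$ contexts are gated with the same $g$ and $b$, then*

$$J\le\frac{e}{bT}\,\#\{\text{active targets}\}+\frac{16g}K.$$

*Proof:* Fix a context and let $Z$ be its softmax normalizer. If $y_a>1$ then $e^{y_a}\le e^{1-M}e^{My_a}\le e^{My_a}/K$. Comparing with their caps, these targets have total probability at most $1/K$. Every other target has $e^{y_a}\le e$.

If the context is not open, then either the fillers or one guard give $Z\ge K/(2e)$. Its reward is then at most $(1+2e^2g)/K\le16g/K$.

If the context is open, use $Z\ge b\ge1$. Among the targets with $y_a\le1$, each active one has probability at most $e/b$ and each inactive one at most $1/K$. Averaging over contexts gives the claim. ∎

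### A.2 Evasive systems

Fix positive integers $d,m,u,h$. A *system* consists of *tests* $S_1,\dots,S_m\subseteq[d]$ and a family $\Sigma$ of nonempty subsets of $[d]$, each of size at most $u$. For $\sigma\in\Sigma$ put $z_\sigma=\mathbf 1_\sigma/|\sigma|$. The system is *$N$-evasive* if the following two conditions hold.

**(E1)** Any $h$ of the tests together cover all but at most $u$ coordinates.

**(E2)** For any linear orders $\prec_1,\dots,\prec_N$ on $\Sigma$, there exist $\sigma^*\in\Sigma$ and $B\in\mathbb R^{2u\times d}$ such that any $2u$ or fewer columns of $B$ are linearly independent, and

$$0\in\operatorname{int}\operatorname{conv}\{Bz_\sigma:\sigma\prec_j\sigma^*\}\quad\text{for every }j\le N.\tag{6}$$

## B Proofs for Section 2: Surrogate Portfolios

### B.1 Upper bound

**Proof of Theorem 2.** For a distribution $p$ on $\Omega$, let

$$G_p(q)=\prod_{\omega:\,p_\omega>0}\Big(\frac{r_\omega\pi_\omega(q)}{Tp_\omega}\Big)^{p_\omega}.$$

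The weighted AM–GM inequality gives $G_p\le J$. Since $G_p$ is a nonnegative constant times $e^{-L_p}$, definition (2) implies

$$J_{L_p}(V)\ge\sup_{q\in V}G_p(q).\tag{7}$$

The first loss uses $p^0=r/\|r\|_1$. For the others, sort $\Omega$ by decreasing reward, and split the first $\min\{nk,KT\}$ pairs into at most $n$ blocks of size at most $k$. Include every distribution that is supported on one block and has entries in $\frac1k\mathbb Z$. Each block contributes at most $\binom{2k-1}{k}\le4^{k-1}$ losses.

Let $A=\max_jJ_{L_j}(V)$. By (7),

$$A\ge J_{L_{p^0}}(V)\ge G_{p^0}(0)=\frac{\|r\|_1}{KT}.\tag{8}$$

Since $J\le\|r\|_1/T$ everywhere, this proves the last assertion.

Now fix $q\in V$ and a block $S$ whose contribution $J_S=\frac1T\sum_{\omega\in S}r_\omega\pi_\omega(q)$ is positive. Put $p^*_\omega=r_\omega\pi_\omega(q)/(TJ_S)$ for $\omega\in S$. Because $\sum_{\omega\in S}\lfloor2kp^*_\omega\rfloor\ge2k-|S|\ge k$, the portfolio contains a distribution $p$ on $S$ with $p\le2p^*$ coordinatewise. Every base in the product $G_p(q)$ is then at least $J_S/2$, so (7) gives $J_S\le2A$.

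Each pair outside the blocks has reward at most $\|r\|_1/(nk)$. Since $\frac1T\sum_\omega\pi_\omega=1$, these pairs together contribute at most $\|r\|_1/(nk)$, which is at most $KTA/(nk)$ by (8). They contribute nothing if $r$ has at most $nk$ nonzero entries. Summing the contributions completes the proof. ∎

### B.2 From evasive systems to hard models

**Lemma 9** *Take an $N$-evasive system with $m=gT$ tests, and an integer $b\ge1$. Suppose the tests are split into $T$ groups of size $g$, each covering at most $K/2-2g-b$ coordinates. Let $P_i(\sigma)$ be the number of tests in group $i$ disjoint from $\sigma$. Give reward $1$ to the first $g$ actions of each context and $0$ to the rest. Then every portfolio of size $N$ admits a linear model $V$ with*

$$J^*(V)\ge\min_{\sigma\in\Sigma}\frac1T\sum_{i=1}^T\frac{P_i(\sigma)}{b+2P_i(\sigma)}\qquad\text{and}\qquad\max_jJ_{L_j}(V)\le\beta:=\frac{e(h-1)}{bT}+\frac{16g}K.$$

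*Proof:* **Constants.** There are finitely many $N$-tuples of orders on $\Sigma$. For each, fix one pair $(\sigma^*,B)$ as in (E2). We choose two constants that work for all of these pairs.

First, if $X\subseteq[d]$ has $|X|\le2u$, no nonzero vector of $\ker B$ is supported on $X$. By equivalence of norms there is $\kappa\ge1$ such that

$$\|w\|_1\le\kappa\max_{x\notin X}|w_x|\quad\text{for all }w\in\ker B\text{ and }|X|\le2u.\tag{9}$$

Second, there is $\delta\in(0,1)$ such that each hull in (6) still contains $0$ when every $z_\sigma$ is moved by at most $\delta$ in $\ell_1$ norm. Indeed, the support function of each hull has a positive minimum on the unit sphere, and so stays nonnegative under small perturbations.

Set $\eta=\delta/(2\kappa)$ and $\Lambda=dM/\eta$. None of these constants depends on the portfolio.

**Features.** We define a linear map $\Psi:\mathbb R^d\to\mathbb R^\Omega$. Given $z$, let $\lambda=\mathbf 1\cdot z$. Context $i$ is gated, with $b$ anchors and with

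- a target of logit $y_a=-\Lambda\sum_{x\in S_a}z_x$ for each test $S_a$ in group $i$;
- a guard of logit $-\Lambda z_x-\lambda$ for each coordinate $x$ covered by group $i$.

The hypothesis leaves at least $K/2$ actions to serve as fillers. Define the cones

$$C_\sigma=\{\mu z':\mu>0,\ \|z'-z_\sigma\|_1\le\delta\}.$$

**Location of high reward.** We claim that, for each of the fixed matrices $B$ and each $\sigma\in\Sigma$,

$$z\in\ker B+\mathbb Rz_\sigma\ \text{ and }\ J(\Psi z)>\beta\quad\Longrightarrow\quad z\in C_\sigma\ \text{ and }\ z\notin\ker B.\tag{10}$$

By Lemma 8 at least $h$ targets are active, so $\lambda>1$. Let $a$ be active. Its context is open, so every $x\in S_a$ satisfies

$$\Lambda z_x\ge-\lambda-\log K\ge-M\lambda.$$

Activity also gives $\Lambda\sum_{x\in S_a}z_x\le\log K\le M\lambda$. Together these imply $|z_x|\le dM\lambda/\Lambda=\eta\lambda$ for all $x\in S_a$. By (E1), the vector $\bar z=z/\lambda$ therefore satisfies $|\bar z_x|\le\eta$ outside a set $X$ of at most $u$ coordinates.

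Take any representation $\bar z=\nu z_\sigma+w$ with $w\in\ker B$. Then $|w_x|\le\eta$ outside $X\cup\sigma$, and (9) gives $\|w\|_1\le\delta/2$. Since $\mathbf 1\cdot\bar z=\mathbf 1\cdot z_\sigma=1$, we also have $|\nu-1|\le\delta/2$. Hence $\|\bar z-z_\sigma\|_1\le\delta$, so $z\in C_\sigma$. If $z$ were in $\ker B$ we could have taken $\nu=0$, a contradiction. This proves (10).

**The model.** Given the portfolio, define

$$\psi_j(\sigma)=\inf_{z\in C_\sigma}L_j(\Psi z)\in[-\infty,\infty).$$

Let $\prec_j$ sort $\Sigma$ by nondecreasing $\psi_j$, with ties broken arbitrarily. Take the pair $(\sigma^*,B)$ fixed for these orders, and set

$$U=\ker B+\mathbb Rz_{\sigma^*},\qquad V=\Psi U.$$

Consider $z=\lambda z_{\sigma^*}$ as $\lambda\to\infty$. The anchors have logit $0$, as do the targets and caps of tests disjoint from $\sigma^*$. All other logits tend to $-\infty$. The reward of context $i$ thus tends to $P_i(\sigma^*)/(b+2P_i(\sigma^*))$, which proves the bound on $J^*(V)$.

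**Failure of each surrogate.** Fix $j$ and $c>\inf_VL_j$. We must find a point of $V$ with $L_j<c$ and $J\le\beta$. Choose $z\in U$ with $L_j(\Psi z)<c$. If $J(\Psi z)\le\beta$ we are done.

Otherwise (10) gives $z\in C_{\sigma^*}$, so $\psi_j(\sigma)\le\psi_j(\sigma^*)<c$ for every $\sigma\prec_j\sigma^*$. For each such $\sigma$, choose $\mu_\sigma>0$ and $z'_\sigma$ with

$$\|z'_\sigma-z_\sigma\|_1\le\delta\qquad\text{and}\qquad L_j(\Psi(\mu_\sigma z'_\sigma))<c.$$

By the choice of $\delta$ there are convex weights $p_\sigma$ with $\sum_\sigma p_\sigma Bz'_\sigma=0$. Let $z^\circ$ be the convex combination of the points $\mu_\sigma z'_\sigma$ with weights proportional to $p_\sigma/\mu_\sigma$. Then $z^\circ\in\ker B\subseteq U$. Convexity gives $L_j(\Psi z^\circ)<c$, and (10) gives $J(\Psi z^\circ)\le\beta$. ∎

**Comment** The proof uses only the convexity of $z\mapsto L_j(\Psi z)$, so each loss may also include a convex penalty on $z$. If the weights $w$ are orthonormal coordinates on $U$, then $\|w\|_2=\|z\|_2$. This covers weight decay.

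### B.3 Existence of evasive systems

**Lemma 10** *There are absolute constants $\alpha,\gamma,R_1>0$ with the following property. Let $R\ge R_1$ be real, and let $u,m,N$ be positive integers with $u\ge\log R$, $u\le m\le uR$ and $N\le e^u$. Then there is an $N$-evasive system with these $m,u$ and with $h=u$, in which every test has size at most $\alpha\sqrt R$ and every $\sigma\in\Sigma$ is disjoint from at least $\gamma m$ tests.*

*Proof:* Let $C_0$ be the constant of Lemma 11 below. Fix an integer $C_1\ge10C_0+10$, and put $\alpha=4C_1$ and $\gamma=4^{-\alpha-1}$. We take $R_1$ sufficiently large in terms of these constants. Let

$$t=\lfloor\sqrt R\rfloor,\qquad k=\Big\lceil\frac{C_1u}{\log R}\Big\rceil\le\frac{2C_1u}{\log R}\le u.$$

Use the coordinate set $[k]\times[t]$, so that $d=kt$ and $u\le d\le u\sqrt R$. A *transversal* is a set containing one coordinate from each of the $k$ rows.

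**Tests.** Form each test independently from $\alpha t$ uniform coordinates, drawn with replacement. If (E1) fails, some $u$ tests all miss some set of $u$ coordinates. For a fixed choice this has probability

$$(1-u/d)^{\alpha tu}\le e^{-\alpha u^2/k}\le R^{-2u}.$$

There are at most $(ed/u)^u(em/u)^u\le(e^2R^{3/2})^u$ choices. So (E1) fails with probability at most $(e^2R^{-1/2})^u<2\gamma$.

A given test misses a given transversal with probability $(1-1/t)^{\alpha t}\ge4^{-\alpha}=4\gamma$. Let $Y\in[0,1]$ be the fraction of test–transversal pairs that are disjoint. Since $\mathbb EY\ge4\gamma$, we have $\Pr(Y\ge2\gamma)\ge2\gamma$. We can therefore fix tests satisfying both (E1) and $Y\ge2\gamma$. By the same averaging, at least $\gamma t^k$ transversals are each disjoint from at least $\gamma m$ tests.

**The family $\Sigma$.** From these transversals, greedily select a family whose members pairwise share at most $k/2$ coordinates. Each selection removes at most $2^kt^{k/2}$ candidates, so

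$$|\Sigma|\ge\gamma(\sqrt t/2)^k\ge\gamma R^{k/5}\ge\gamma e^{(2C_0+2)u}.$$

Let $D=\lceil e^{2C_0u}\rceil$. Since $\gamma e^u\ge\gamma R>2$, we get $|\Sigma|>2e^{(2C_0+1)u}\ge ND$.

**Condition (E2).** Given $N$ orders, let $A_j$ consist of the first $D$ elements under $\prec_j$. Choose $\sigma^*$ outside $\bigcup_jA_j$, so that each $A_j$ precedes $\sigma^*$ in its order.

Let $B$ be a $2u\times d$ standard Gaussian matrix. Its columns have the required independence almost surely. The vectors $\sqrt k\,z_\sigma$ are unit vectors with pairwise inner products at most $1/2$. Apply Lemma 11 with $\ell=2u$ to each $A_j$. Condition (6) fails for some $j$ with probability at most $Ne^{-4u}<1$, so a suitable $B$ exists. ∎

### B.4 Main results

**Proof of Theorem 3.** Put $g=b=\min\{s,\lceil K/R\rceil\}$, $m=gT$ and $u=\lceil m/R\rceil$. Since $R\le K$, we have $g\le2K/R$. By (4) and $N\ge K\ge R$,

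$$\frac mR\ge\min\Big\{\frac{sT}R,\frac{KT}{R^2}\Big\}\ge\log N\ge\log R.$$

Thus Lemma 10 applies when $R_0$ is large enough. Split its tests arbitrarily into $T$ groups of size $g$. Each group covers at most $\alpha g\sqrt R$ coordinates, and for large $R_0$,

$$3g+\alpha g\sqrt R\le\frac{2K}R(3+\alpha\sqrt R)\le\frac K2.$$

So Lemma 9 applies as well. Using $b+2P_i(\sigma)\le3g$ and $\sum_iP_i(\sigma)\ge\gamma m$, we obtain $J^*(V)\ge\gamma/3=:c_0$. Finally,

$$\beta=\frac{e(u-1)}m+\frac{16g}K\le\frac{e+32}R\le\frac{35}R.\qquad∎$$

**Proof of Proposition 4.** Take $d=m=g=3N+1$ and $u=h=b=1$. Let $S_a=[d]\setminus\{a\}$, and let $\Sigma$ consist of all singletons. Then (E1) is immediate.

For (E2), go through $j=1,\dots,N$ and let $A_j$ be the first three singletons under $\prec_j$ that have not yet been used. One singleton $\sigma^*$ remains at the end, and each $A_j$ precedes it under $\prec_j$. Let the columns of $B$ indexed by $A_j$ be the vertices of an equilateral triangle centered at $0$. Rotate these triangles, and choose a nonzero last column, so that no two columns are parallel. This gives (E2).

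Since $K\ge26N$ implies $d\le K/2-2g-1$, Lemma 9 applies with $P_1(\sigma)=1$. It yields $J^*(V)\ge1/3$ and $\beta=16(3N+1)/K\le64N/K$.

Hence $\rho_K(K,1,N)\ge K/(192N)$. This also holds when $K<26N$, because the ratio is always at least $1$. For the upper bound, Theorem 2 gives ratio $K$ when $N=1$. For $2\le N\le\sqrt K$, taking $k=1$ and $n=N-1$ gives ratio at most $2N+2K/N\le4K/N$. ∎

**Proof of Theorem 1.** The lower bound follows from Theorem 3 if $R\ge R_0$, and from $\rho_s\ge1$ otherwise.

For the upper bound, let $N_0$ be a large absolute constant. If $N<N_0$, the first loss in Theorem 2 has ratio at most $K\le N_0$. Otherwise take

$$k=\lceil\tfrac14\log N\rceil,\qquad n=\lceil4R\rceil.$$

Since $R\le\min\{K,\sqrt{KT}\}\le\sqrt N$, the portfolio has size at most $1+5\sqrt N\cdot N^{0.35}\le N-1$. Also $nk\ge R\log N$. There are three cases.

- If $R=K$, the first loss has ratio at most $R$.
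- If $R=\sqrt{KT/\log N}$, then $KT/(nk)\le R$.
- If $R=sT/\log N$, then $nk\ge sT$ and the term $KT/(nk)$ is absent.

In each case the ratio is at most $2n+R\le9R+2$. ∎

**Proof of Corollary 5.** We have $0\le H\le\log K=H(0)$. The portfolios in the preceding proof have at most $N-1$ members, so we may add the loss $\|q\|_2^2$, whose unique minimizer is $0$. The enlarged portfolio guarantees a smoothed reward of at least

$$\max\Big\{\frac{J^*(V)}{C(1+R)},\ \tau\log K\Big\}$$

for an absolute constant $C$. Since $\sup_VJ^\tau\le J^*(V)+\tau\log K$ and $J^*(V)\le1$, the upper bound follows.

For $R\ge R_0$, the models of Theorem 3 have $\sup_VJ^\tau\ge c_0$, while each surrogate guarantees at most $35/R+\tau\log K$. Together with $\rho_s^\tau\ge1$, this gives the lower bound. ∎

## C Proofs for Section 3: Efficient Policy Optimization

**Proof of Proposition 6.** Let $A$ be the larger of $J(0)=\|r\|_1/(KT)$ and $\max_\omega\sup_{q\in V}r_\omega\pi_\omega(q)/T$. As before, $J^*(V)\le KJ(0)\le KA$. For $q\in V$, the Cauchy–Schwarz inequality and $\sum_\omega\pi_\omega/T=1$ give

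$$J(q)=\sum_\omega\sqrt{\frac{r_\omega\pi_\omega}T}\,\sqrt{r_\omega}\,\sqrt{\frac{\pi_\omega}T}\le\sqrt A\,\sqrt{\|r\|_1}\le A\sqrt{KT}.$$

It remains to attain reward nearly $A$. Writing $\phi_{ia}$ for the rows of $\Phi$,

$$-\log\pi_{ia}(\Phi w)=\log\sum_{a'}e^{(\phi_{ia'}-\phi_{ia})\cdot w}.$$

A log-sum-exp of rational linear forms, with $0$ in the convex hull of their coefficient vectors, can be minimized to additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$ [18, Theorem 1.9 and Section 1.3.3]. Do this for every pair $(i,a)$, and add $w=0$ to the candidates. One candidate has reward at least $e^{-\delta}A$. Evaluate each candidate to additive error $\delta J(0)$ and return the best. Its reward is at least $(e^{-\delta}-2\delta)A$, which suffices for small $\delta$. ∎

**Proof of Theorem 7.** Write $\operatorname{ind}(G)$ for the independence number of a graph. We use the following result [15, 16]: for every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish $m$-vertex graphs with $\operatorname{ind}(G)\ge m^{1-\eta}$ from those with $\operatorname{ind}(G)\le m^\eta$.

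Let $G$ have $m=gT$ vertices, split into $T$ groups of size $g$. Set $K=8gm$ and let $1\le b\le g$. The weights are $(y_1,\dots,y_m,\lambda)$. Context $i$ is gated, with $b$ anchors and a target of logit $y_a$ for each vertex $a$ in group $i$. For each such $a$ and each neighbor $a'$, it has a guard of logit

$$y_a+y_{a'}+3M\lambda.$$

At most $3g+g(m-1)\le K/2$ actions are used, and the rest are fillers. All features are integers of magnitude at most $3M$.

If two adjacent vertices were both active, their guard would have logit greater than $3M-2\log K>\log K$, so its context would not be open. The active vertices are therefore independent, and Lemma 8 gives

$$J^*(V)\le\frac{e\operatorname{ind}(G)}{bT}+\frac2m.\tag{11}$$

Conversely, take a maximum independent set, with $P_i$ vertices in group $i$. Put $y_a=-1$ on this set and $y_a=-4M\lambda$ elsewhere, and let $\lambda\to\infty$. Every guard logit is at most $-M\lambda$, so in the limit

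$$J^*(V)\ge\frac1T\sum_i\frac{P_i}{P_i+P_ie^{1-M}+eb}\ge\frac1T\sum_i\frac{P_i}{P_i+4b},\tag{12}$$

where we used $P_ie^{1-M}\le g/K\le b$.

*(a)* Take $b=g$. Then (11) and (12) give

$$\frac{\operatorname{ind}(G)}{5m}\le J^*(V)\le\frac{5\operatorname{ind}(G)}m.$$

Given a graph on $m_0$ vertices, choose $T=\lceil m_0^{2\theta/(1+\theta)}\rceil$ and $g=\lceil m_0/T\rceil$. Pad the graph to $m=gT\le2m_0$ vertices by adding vertices adjacent to all others, which preserves $\operatorname{ind}(G)$. Then $KT=8m^2$ and $T=\Theta(K^\theta)$. A factor $(KT)^{1/2-\epsilon}$ approximation of $J^*(V)$ would approximate $\operatorname{ind}(G)$ within $O(m_0^{1-2\epsilon})$. For large $m_0$ this solves the gap problem with $\eta=\epsilon/2$.

*(b)* Take $T=1$, $g=m$, $\eta=\epsilon/2$ and $b=\lceil m^{1-2\eta}\rceil$, so that $K=8m^2$. If $\operatorname{ind}(G)\ge m^{1-\eta}$, then (12) gives $J^*(V)\ge1/(1+8m^{-\eta})$. If $\operatorname{ind}(G)\le m^\eta$, then (11) gives $J^*(V)\le5m^{3\eta-1}$. For large $m$, the first quantity is at least $1-\epsilon$ and the second is at most $K^{-1/2+\epsilon}$. ∎

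## D Additional Lemma

The following is a standard consequence of Gaussian comparison and concentration.

**Lemma 11** *There is an absolute constant $C_0>0$ with the following property. Let $v_1,\dots,v_D\in\mathbb R^d$ be unit vectors with pairwise inner products at most $1/2$, and let $B$ be an $\ell\times d$ standard Gaussian matrix. If $D\ge e^{C_0\ell}$, then $0\in\operatorname{int}\operatorname{conv}\{Bv_i\}$ with probability at least $1-e^{-2\ell}$.*

*Proof:* The event is equivalent to $F(B)>0$, where

$$F(B)=\min_{\|y\|_2=1}\ \max_i\ y\cdot Bv_i.$$

Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. For unit vectors $v_i$, Gordon's min-max inequality [19] gives $\mathbb EF(B)\ge\mathbb E\max_i\xi\cdot v_i-\sqrt\ell$. The $v_i$ are at pairwise distance at least $1$, so Sudakov's minoration [20] gives $\mathbb E\max_i\xi\cdot v_i\ge c\sqrt{\log D}$ for an absolute $c>0$. With $C_0=9/c^2$ we obtain $\mathbb EF(B)\ge2\sqrt\ell$.

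Finally, $F$ is $1$-Lipschitz in the Frobenius norm, so Gaussian concentration [20] gives $\Pr(F\le\mathbb EF-x)\le e^{-x^2/2}$. Taking $x=2\sqrt\ell$ proves the claim. ∎
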